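# Semantic Security Against Logical Background Knowledge in Data Publishing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalenius asked that published statistics teach an attacker nothing about an individual that could not be learned without them. Against arbitrary background knowledge this is impossible. We show that it is possible, even with no added noise, against large amounts of knowledge expressed in natural logical languages. We give every kind of knowledge a *weight*, which is at most additive. An implication of any length has constant weight, and a first-order query has polylogarithmic weight. We prove that every mechanism that is private against attackers who know a random set of records is semantically secure against all knowledge of weight $W$, with a loss of order $\sqrt W$. Hence $\varepsilon$-differential privacy limits the attacker's gain to $\varepsilon\sqrt W$, and exact histograms over buckets of size $n$ withstand $n/\mathrm{polylog}\,n$ facts. The theorem also covers overlapping marginals. We give attacks showing that the bounds for differential privacy and for histograms are tight or nearly so.

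## 1 Introduction

A clinic has tested $n$ patients and wants to publish the number of positive results. An attacker, Mallory, is interested in one patient, Priya. Suppose the results are independent coin flips. If Mallory knows the results of half the other patients, the count is almost useless to her, since the other half hides Priya. If she knows just one bit, the parity of the other results, then the count reveals Priya's result.

Real background knowledge resembles neither case. Mallory may know that if all of Priya's flatmates are positive, then so is Priya or her brother. She may know that every ward contains a positive patient with a positive relative. Such facts correlate the records, and a single fact can mention everyone in the table. The clinic does not know which facts she has. Can it publish the count?

Martin, Kifer, Machanavajjhala, Gehrke and Halpern [22] proposed bounding the attacker by the number of facts she knows in a logical language. They showed how to compute the highest confidence that $k$ implications can give her about a bucketized table. They left open the right choice of language, probabilistic knowledge, and releases such as collections of marginals. Their measure also does not separate the effect of the publication from that of the knowledge. With $|S|$ sensitive values, $|S|-1$ implications identify Priya's value even if nothing is published.

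The publisher controls only what the publication *adds*. Dalenius [9] asked that it add essentially nothing. Dwork and Naor [14] proved that no useful release achieves this against arbitrary knowledge. The positive results that we know of assume that the attacker knows a subset of the records, or impose conditions on her distribution that logical facts can violate (see Section 5).

We show that Dalenius's goal can be reached by bounding the language. Our main result, Theorem 6, is an inequality that holds for every mechanism, every independent prior and every form of knowledge:

$$\text{added disclosure}\ \le\ (\text{leakage to an attacker who knows random records})\times\sqrt{\text{weight of the knowledge}}.$$

The first factor depends only on the release and the prior, and the second only on the knowledge and the prior. The table lists some consequences. Its first two columns concern an attacker who has learned the true answers to $k$ questions. The last concerns an attacker who conditions on any $k$ implications, however improbable.

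| Release | $k$ implications, asked adaptively | $k$ circuits of depth $d$ and size $s$ | Worst-case formula |
|---|---|---|---|
| $\varepsilon$-differential privacy | $\varepsilon\sqrt{2k}$ | $\varepsilon\sqrt k\cdot O(\log s)^{d-1}$ | factor $e^{k\varepsilon}$ |
| Exact histograms, buckets of size $n$ | $O(\sqrt{k/n}\,\log n)$ | $\sqrt{k/n}\cdot O(\log s)^{d-1}$, if $d\ge3$, $s\ge n$ | $O(k/\sqrt n)$ |

The second row assumes that no sensitive value has negligible prior probability. It does not depend on the number of buckets. For $m$ overlapping marginal histograms of a balanced table of $N$ people, it holds with $N/(m\log N)$ in place of $n$.

Section 2 defines leakage, weight and added disclosure. Section 3 proves the bounds and applies them, and Section 4 gives matching attacks. We discuss related work in Section 5 and conclude in Section 6. To our knowledge, this is the first general guarantee of Dalenius's kind against a nearly linear number of facts, each of which may depend on the whole table.

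## 2 Framework

There are $N$ people. As in [22], the attacker knows who they are and knows their non-sensitive attributes. A table is therefore a vector $x=(x_1,\dots,x_N)$ of values from a finite set $S$.

Before acquiring background knowledge, the attacker regards the values $X_1,\dots,X_N$ as independent, with arbitrary laws $\mu_1,\dots,\mu_N$. We consider only tables in the support of this prior. Dependence between people enters through the background knowledge. Throughout, $X'$ is an independent copy of $X$, and $X^{(i)}$ is $X$ with $X_i$ replaced by $X_i'$.

### 2.1 Sanitization

A *mechanism* $M$ maps each table $x$ to a distribution $M(x)$, which gives output $y$ probability $M_y(x)$. The release is $Y\sim M(X)$. We treat countable output sets; for others, use densities and replace sums over $y$ by integrals. The mechanism is *$\varepsilon$-differentially private* [13] if $M_y(x)\le e^\varepsilon M_y(x')$ whenever $x$ and $x'$ differ in one record.

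We write $\mathrm{TV}$ for total variation distance and $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for Hellinger distance. Recall that $\mathrm{TV}\le H\le\sqrt2$, that $H^2$ is at most the relative entropy, and that $H^2$ is jointly convex and does not increase under post-processing.

For a set $U$ of people, let $M_U(x)$ be the law of the output when the records in $U$ are first redrawn from the prior. This is the view of an attacker who knows exactly the records outside $U$.

**Definition 1 (Record leakage).** For $t\in[0,1]$, let
$$\eta_t^2=\max_{i,x,x'}\ \mathbb E_U\,H^2\big(M_U(x),M_U(x')\big).$$
Here $x$ and $x'$ differ only in record $i$, and $U$ contains each person other than $i$ independently with probability $t$. Put
$$\alpha(M)=\int_0^1\eta_t\,dt,\qquad \beta(M)=\int_0^1\frac{\eta_t}{\sqrt t}\,dt .$$

These quantities involve no logical knowledge. They can be small for a deterministic mechanism, because the unknown records act as noise.

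### 2.2 Background Knowledge

We model background knowledge as the value $L(X)$ of an arbitrary function $L$ on tables. For example, $L(X)$ may be a list of answers to questions.

**Definition 2 (Weight).** The *weight* of $L$ is
$$W(L)=\mathbb E\,\#\big\{(i,j):L(X^{(i)})=L(X^{(j)})\ne L(X)\big\}.$$
We write $h(L)=\mathbb E\,\#\{i:L(X^{(i)})\neq L(X)\}$ for the contribution of the pairs with $i=j$.

Thus the weight counts the ordered pairs of people who would change the knowledge *in the same way*. For a yes/no fact, it is the second moment of the number of people who would change the answer. The parity in the introduction has weight $\Theta(n^2)$.

**Lemma 3 (Subadditivity).** For $L=(L_1,L_2)$, we have $W(L)\le W(L_1)+W(L_2)$ and $h(L)\le h(L_1)+h(L_2)$.

*Proof.* A pair counted for $L$ is counted for any component in which $L(X^{(i)})$ differs from $L(X)$. ∎

An *atom* is a formula $x_i=a$. A *basic implication* [22] has the form $(\bigwedge A_p)\to(\bigvee B_q)$, with any number of atoms $A_p,B_q$. A *circuit* consists of AND and OR gates of unbounded fan-in over atoms and negated atoms. Its size is its number of gates.

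**Theorem 4 (Weights of languages).** *The following hold for every prior.*

1. *A function of $w$ records has weight at most $w^2$.*
2. *The truth values of $k$ basic implications, each chosen after seeing the earlier answers, are determined by some $L$ with $W(L)\le 2k$.*
3. *A circuit $f$ of constant depth $d\ge2$ and size $s\ge 2$ has $h(f)\le O(\log s)^{d-1}$ and $W(f)\le O(\log s)^{2d-2}$.*

The proof is in the appendix. A DNF with $s$ terms can require exponentially many basic implications, which was a concern in [22], but its weight is only $O(\log^2 s)$.

Part 3 also covers database queries. A fixed first-order sentence about the table and any public relations, such as households or a social network, is a circuit of constant depth and polynomial size [1]. So each bit of a relational algebra view without aggregation has polylogarithmic weight.

### 2.3 Disclosure

Let $\tilde Y\sim M(X')$ be a release computed from an unrelated table. The attacker can generate $\tilde Y$ by herself.

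**Definition 5 (Added disclosure).**
$$\Delta(M,L)=\mathrm{TV}\big((L(X),Y),\ (L(X),\tilde Y)\big).$$

To protect a secret $g(X)$, we include it in $L$. Every attack $\mathcal A$, with unlimited computing power, then satisfies
$$\Pr[\mathcal A(L(X),Y)=g(X)]\ \le\ \Pr[\mathcal A(L(X),\tilde Y)=g(X)]+\Delta(M,(L,g)).\tag{1}$$
This is Dalenius's requirement. If the secret is one person's value, it adds at most $1$ to the weight.

A bound on $\Delta(M,L)$ also holds for any partial or noisy observation of $L(X)$. If the prior is a mixture over unknown population parameters, our bounds apply to each value of the parameters, with $\tilde Y$ drawn using that value. The release may then teach the attacker about the population.

## 3 Bounding And Enforcing Privacy

### 3.1 From known records to arbitrary knowledge

**Theorem 6 (Transfer).** *For every prior, every mechanism $M$ and every $L$, with $W=W(L)$ and $h=h(L)$,*
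$$\Delta(M,L)\le\int_0^1\eta_t\sqrt{\frac ht+4(1-t)(W-h)}\ dt .$$
*In particular,*
$$\Delta(M,L)\le\beta(M)\sqrt W\qquad\text{and}\qquad\Delta(M,L)\le\beta(M)\sqrt h+2\alpha(M)\sqrt W .$$

The idea is to separate the knowledge from the release gradually, by giving each an independently perturbed copy of one table. The rate of change is a sum with one term per person. Bounding the terms one at a time would give a loss linear in $h$. We show that they are nearly orthogonal: two people interact only if they change the knowledge in the same way. The theorem follows from two lemmas, the first computing the rate and the second proving the orthogonality.

We need some notation. Let $P_tf(x)$ be the expected value of $f$ after each record of $x$ is independently redrawn with probability $t$. Thus
$$P_t=\prod_i\big((1-t)I+tE_i\big),$$
where $E_i$ averages over record $i$.

Let $Z,Z'$ be independent tables drawn from the prior, and let $Z^{(i)}$ be $Z$ with $Z_i$ replaced by $Z_i'$. For $\omega\in\{0,1\}^N$, let $Z^\omega$ take the value $Z'_i$ where $\omega_i=1$ and $Z_i$ elsewhere. Below, $\omega$ has independent Bernoulli$(t)$ coordinates and is independent of $Z,Z'$. For a function $G$ of $\omega$, let $\partial_iG$ be its value at $\omega_i=1$ minus its value at $\omega_i=0$.

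**Lemma 7.** *Let $F_y$, for each output $y$, be a function from tables to $[-\frac12,\frac12]$, and let*
$$\Phi(t)=\sum_y\mathbb E\big[P_tF_y(Z)\cdot P_tM_y(Z)\big].$$
*Fix $0<t<1$. Put $G_y(\omega)=F_y(Z^\omega)$, $q_y=\sqrt{P_tM_y}$ and $c_{i,y}=q_y(Z)-q_y(Z^{(i)})$. Then*
$$\Phi'(t)=2\sum_y\mathbb E_{Z,Z'}\Big[q_y(Z)\sum_ic_{i,y}\,\mathbb E_\omega\,\partial_iG_y\Big].$$
*Moreover, $\sum_yq_y(Z)^2=1$ and $\sum_yc_{i,y}^2\le(1-t)\eta_t^2$ for all $Z$, $Z'$ and $i$.*

*Proof.* The function $\Phi$ is a polynomial in $t$. The operators $P_t$ and $\dot P_t=\frac{d}{dt}P_t$ are polynomials in the commuting orthogonal projections $E_i$. They are therefore self-adjoint and commute, so
$$\Phi'(t)=2\sum_y\mathbb E\big[\dot P_tF_y(Z)\,q_y(Z)^2\big].$$
Since $P_tF_y(Z)=\mathbb E_{Z',\omega}G_y$, differentiating in the bias of $\omega$ gives $\dot P_tF_y(Z)=\sum_i\mathbb E_{Z',\omega}\partial_iG_y$.

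Now exchange $Z_i$ and $Z_i'$. This preserves the joint law, reverses the sign of $\partial_iG_y$, and leaves $q_y(Z)q_y(Z^{(i)})$ unchanged. Hence $\mathbb E[\partial_iG_y\cdot q_y(Z)q_y(Z^{(i)})]=0$. Subtracting this from the $i$th term proves the formula.

The numbers $q_y(Z)^2$ form the distribution $P_tM(Z)$, so they sum to $1$. With $U$ as in Definition 1,
$$P_tM(x)=(1-t)\,\mathbb E_UM_U(x)+t\,\mathbb E_UM_{U\cup\{i\}}(x).$$
The last term does not depend on $x_i$. Joint convexity now gives
$$\sum_yc_{i,y}^2=H^2\big(P_tM(Z),P_tM(Z^{(i)})\big)\le(1-t)\eta_t^2.\qquad∎$$

**Lemma 8.** *Let $\Lambda$ be any function on $\{0,1\}^N$. Let $g_i(\omega)\in\{0,1\}$ indicate that flipping $\omega_i$ changes $\Lambda(\omega)$, and put*
$$\kappa_i=\frac{\mathbb E_\omega g_i}{t(1-t)}+\sum_{j\ne i}\Pr_\omega\big[\partial_jg_i\cdot\partial_ig_j\ne0\big].$$
*If $G$ is a function of $\Lambda(\omega)$ with $|G|\le\frac12$, then for all real numbers $c_1,\dots,c_N$,*
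$$\Big|\sum_ic_i\,\mathbb E_\omega\partial_iG\Big|\le\frac12\Big(\sum_i\kappa_ic_i^2\Big)^{1/2}.$$

*Proof.* Let $\delta_i=(\omega_i-t)/(t(1-t))$. Then $\mathbb E[\delta_iA]=\mathbb E\,\partial_iA$ for every function $A$, and $\mathbb E\delta_i^2=1/(t(1-t))$.

The function $g_i$ does not depend on $\omega_i$, and $\partial_iG=0$ wherever $g_i=0$. So $\partial_iG=\partial_i(g_iG)$, and
$$\sum_ic_i\,\mathbb E\,\partial_iG=\mathbb E[GR],\qquad\text{where } R=\sum_ic_ig_i\delta_i .$$
For $i\ne j$ we have $\mathbb E[\delta_i\delta_jg_ig_j]=\mathbb E\,\partial_j\partial_i(g_ig_j)=\mathbb E[\partial_jg_i\cdot\partial_ig_j]$. Therefore
$$\mathbb ER^2=\sum_i\frac{c_i^2\,\mathbb Eg_i}{t(1-t)}+\sum_{i\ne j}c_ic_j\,\mathbb E[\partial_jg_i\cdot\partial_ig_j]\le\sum_i\kappa_ic_i^2,$$
using $|\partial_jg_i|\le1$ and $|c_ic_j|\le(c_i^2+c_j^2)/2$. Finally, $|\mathbb E[GR]|\le\frac12(\mathbb ER^2)^{1/2}$. ∎

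*Proof of Theorem 6.* Choose a function $F$ with values $\pm\frac12$ such that
$$\Delta(M,L)=\mathbb EF(L(X),Y)-\mathbb EF(L(X),\tilde Y).$$
With $F_y(x)=F(L(x),y)$, this says that $\Delta(M,L)=\Phi(0)-\Phi(1)$.

Fix $t$, $Z$ and $Z'$, and apply Lemma 8 with $\Lambda(\omega)=L(Z^\omega)$ to each $G_y$. The numbers $c_{i,y}$ do not depend on $\omega$, and the numbers $\kappa_i$ do not depend on $y$. By Lemma 7, Cauchy–Schwarz over $y$, and Jensen's inequality,
$$
|\Phi'(t)|\le\mathbb E\sum_yq_y(Z)\Big(\sum_i\kappa_ic_{i,y}^2\Big)^{1/2}
\le\mathbb E\Big(\sum_i\kappa_i\sum_yc_{i,y}^2\Big)^{1/2}
\le\eta_t\Big((1-t)\,\mathbb E\sum_i\kappa_i\Big)^{1/2}.\tag{2}
$$

It remains to bound $\mathbb E\sum_i\kappa_i$. For each *fixed* $\omega$, the pair $(Z^\omega,Z^{\mathbf 1-\omega})$ has the law of $(X,X')$, and flipping $\omega_i$ turns $X$ into $X^{(i)}$. Hence $\sum_i\mathbb Eg_i=h$.

Next fix $i\neq j$ and the other coordinates of $\omega$, and consider the square obtained by varying $\omega_i$ and $\omega_j$. Call an edge *cut* if $\Lambda$ differs at its ends. If $\partial_jg_i\cdot\partial_ig_j\ne0$, then exactly one edge in each direction is cut. The two cut edges meet at a corner, and the two uncut edges connect the other three corners. So at that corner, flipping $\omega_i$ and flipping $\omega_j$ change $\Lambda$ to the same new value. A union bound over the four corners gives
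$$\Pr[\partial_jg_i\cdot\partial_ig_j\ne0]\le4\Pr\big[L(X^{(i)})=L(X^{(j)})\ne L(X)\big],$$
where the probability on the left now includes $Z$ and $Z'$. Summing,
$$\mathbb E\sum_i\kappa_i\le\frac h{t(1-t)}+4(W-h).$$

Substitute this into (2) and integrate over $t$. The two simplified bounds follow from $4(1-t)\le1/t$ and from $\sqrt{a+b}\le\sqrt a+\sqrt b$, respectively. ∎

### 3.2 Worst-case formulas

Theorem 6 averages over the answers that the table gives. Following [22], we may also want a bound for each formula that the attacker could know, even an extremely unlikely one.

**Definition 9 (Critical people).** Suppose the table $x$ satisfies the predicate $\varphi$. Person $i$ is *critical* at $x$ if some change of $x_i$ falsifies $\varphi$. Let $\sigma(\varphi)$ be the largest number of critical people at any satisfying table.

A conjunction of $k$ basic implications has $\sigma\le k$. Indeed, write each implication as a clause and pick one true literal from each. Only the people named in these literals can be critical.

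**Theorem 10 (Worst case).** *Let $\varphi$ be a satisfiable predicate with $\sigma(\varphi)\le k$.*

1. *For every $M$, the law of $Y$ given $\varphi$ is within total variation distance $k\,\alpha(M)$ of the law of $Y$.*
2. *If $M$ is $\varepsilon$-differentially private, then every possible output $y$ satisfies*
$$e^{-k\varepsilon}\le\frac{\Pr[Y=y\mid\varphi]}{\Pr[Y=y]}\le e^{k\varepsilon}.$$

*Proof.* Let $\Psi(t)=\mathbb E[P_tM(X)\mid\varphi]$. Then $\Psi(0)$ is the law of $Y$ given $\varphi$, and $\Psi(1)$ is the law of $Y$. Put $v_i(x)=\mathbb E_UM_U(x)$, with $U$ as in Definition 1. Differentiating,
$$\Psi'(t)=\sum_i\mathbb E\big[v_i(X^{(i)})-v_i(X)\mid X\text{ satisfies }\varphi\big].$$
The event that both $X$ and $X^{(i)}$ satisfy $\varphi$ contributes zero, by exchanging $X_i$ and $X_i'$. So we may keep only the event that $X^{(i)}$ falsifies $\varphi$. For each $X$, at most $k$ indices $i$ remain. Since $\mathrm{TV}(v_i(X^{(i)}),v_i(X))\le\eta_t$, we get $\frac12\|\Psi'(t)\|_1\le k\eta_t$. This proves part 1.

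For part 2, fix $y$, a satisfying table $x$ and a critical person $i$. As record $i$ varies, the probability that $v_i$ gives to $y$ varies by a factor of at most $e^\varepsilon$. Divide these probabilities by their minimum. Let $a\in[1,e^\varepsilon]$ be the resulting value at $x$, and let $b\in[1,e^\varepsilon]$ be the mean value under $\mu_i$.

On this scale, $P_tM_y(x)=(1-t)a+tb$. This is at least $1+t(b-1)$, and also at least $1+(1-t)(a-1)$. The term for $i$, averaged over $X_i'$, lies between $-(a-1)$ and $b-1$. Its ratio to $P_tM_y(x)$ therefore lies between $-\rho(1-t)$ and $\rho(t)$, where
$$\rho(t)=\frac{e^\varepsilon-1}{1+t(e^\varepsilon-1)}.$$
Summing over the critical people and averaging over $x$ gives
$$-k\rho(1-t)\le\frac{\Psi_y'(t)}{\Psi_y(t)}\le k\rho(t).$$
Since $\int_0^1\rho(t)\,dt=\varepsilon$, part 2 follows. ∎

For an atom $A$, both $\varphi\wedge A$ and $\varphi\wedge\neg A$ have $\sigma\le k+1$. So if both are satisfiable, an attacker who knows $\varphi$ can distinguish $A$ from $\neg A$ with advantage at most $2(k+1)\alpha(M)$. Under differential privacy, Bayes' rule gives
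$$\Pr[A\mid\varphi,\,Y=y]\le e^{(2k+1)\varepsilon}\,\Pr[A\mid\varphi]$$
for all $A$, $\varphi$ and $y$ simultaneously.

Theorem 10 also covers uncertain rules. Suppose the attacker reweights her prior by $\prod_{l=1}^k(1+\lambda_l\mathbf 1[\varphi_l])$, where the $\varphi_l$ are basic implications and $\lambda_l\ge0$. Expanding the product gives a mixture of priors, each conditioned on at most $k$ implications. Both bounds are preserved by mixing.

### 3.3 Finding a safe release

To apply these theorems we need the record leakage of specific releases. Call person $i$ *$\gamma$-uncertain* if $\mu_i(a)\ge\gamma$ for every $a\in S$. Only some people need to be uncertain, and the others may have arbitrary priors.

A *bucketization* partitions the people, without looking at their sensitive values, and publishes the exact histogram of each bucket. Equivalently, it permutes the values within each bucket.

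For *marginals*, let the non-sensitive attributes range over a grid $D=D_1\times\dots\times D_p$. The publisher chooses any family of sets of attributes. For each chosen set and each assignment of values to it, the exact histogram of the matching people is published.

**Theorem 11 (Leakage of releases).**

1. *An $\varepsilon$-differentially private mechanism has $\alpha\le\varepsilon/2$ and $\beta\le\varepsilon$.*
2. *If every bucket contains at least $n$ people who are $\gamma$-uncertain, then bucketization has $\eta_t^2\le1/(\nu t)$ with $\nu=\gamma n$.*
3. *Suppose every cell of $D$ contains at least $r\ge1$ people who are $\gamma$-uncertain, and let $N_0=r|D|$. Then marginals consisting of $m$ histograms have $\eta_t^2\le1/(\nu t)$ with $\nu=\gamma N_0/(2m\ln(N_0+1))$.*

*In cases 2 and 3, if $\nu\ge1$ then $\alpha\le2/\sqrt\nu$ and $\beta\le(2+\ln2\nu)/\sqrt\nu$.*

The proof is in the appendix. Part 3 allows a single person per cell. It also covers any sanitizer that sees only the marginals, such as swapping values to produce a uniformly random table with the same marginals.

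**Corollary 12 (Semantic security).** *Let $W$ be the weight of the knowledge and the secret together. The attacker's gain in (1) is at most*
$$\varepsilon\sqrt W\quad\text{under $\varepsilon$-differential privacy},\qquad (2+\ln 2\nu)\sqrt{W/\nu}\quad\text{for exact buckets or marginals with $\nu\ge1$}.$$

So a publisher who wants gain at most $c\le\frac12$ against weight $W\ge1$ can use $\varepsilon=c/\sqrt W$. Alternatively, the publisher can add no noise and use buckets with $O(\gamma^{-1}c^{-2}W\log^2(W/c))$ uncertain people each.

For $k$ circuits of depth $d\ge3$ and size $s\ge n$, use the second simplified bound of Theorem 6. With $\gamma$ constant, the term $\beta\sqrt h$ is absorbed, and bucketization has
$$\Delta\le\sqrt{k/n}\cdot O(\log s)^{d-1}.\tag{3}$$
The other entries of the table in Section 1 follow directly from Theorems 4, 6, 10 and 11.

## 4 Matching Attacks

In this section there is one bucket of $n$ people. Unless stated otherwise, their values are uniform in $\{\pm1\}$ and the release is $Y=\sum_iX_i$. The target is $X_1$.

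**Theorem 13.** *Let $C:\{\pm1\}^w\to\{\pm1\}$, let $\lambda=\mathbb E[C(z)\sum_jz_j]$ for uniform $z$, and let $n>kw$. Take disjoint blocks $B_1,\dots,B_k$ of $w$ people, none containing person $1$. Define the facts $f_l=C\big((X_1X_j)_{j\in B_l}\big)$. These facts are jointly independent of $X_1$. Together with $Y$, they predict $X_1$ with probability at least $\frac12+k\lambda^2/(10n)$.*

*Proof.* The variables $z_j=X_1X_j$, for $j\ge2$, are independent, uniform, and independent of $X_1$. This proves the first claim.

Let $T=\sum_l(f_l-\mathbb Ef_l)$ and $V=X_1YT=(1+\sum_{j\ge2}z_j)T$. Then $\mathbb EV=k\lambda$. Since $\mathbb EY^4\le3n^2$ and $\mathbb ET^4\le4k+3k^2\le7k^2$, Cauchy–Schwarz gives $\mathbb EV^2\le5nk$.

Let $\psi$ truncate a real number to $[-1,1]$. It is odd and satisfies $\psi(v)\ge v-v^2/4$. The attacker guesses $+1$ with probability $\frac12(1+\psi(bYT))$, where $b=2\lambda/(5n)$. She succeeds with probability
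$$\frac12+\frac12\,\mathbb E\psi(bV)\ \ge\ \frac12+\frac12\Big(bk\lambda-\frac{5b^2nk}4\Big)=\frac12+\frac{k\lambda^2}{10n}.\qquad∎$$

**Facts about two people.** Take $w=1$ and $C(z)=z$. Knowledge of weight $O(n)$ then gives a constant gain. So the weight that bucketization tolerates by Corollary 12 is optimal up to a factor $\log^2n$.

**Circuits.** For each fixed $d\ge2$, there is a depth-$d$ circuit $C$ of size $\exp(O(w^{1/(2d-2)}))$ that agrees with majority on $99\%$ of the $w$-bit inputs [2, 25]. Hölder's inequality gives $\mathbb E|\sum_jz_j|\ge\sqrt{w/3}$. Hence this circuit has
$$\lambda\ge\sqrt{w/3}-2\sqrt{w/100}\ge\sqrt w/3.$$
Each $f_l$ also has depth $d$ and size of the same form: take a copy of $C$ for each value of $X_1$, merge the top gates, and test $X_1$ in the gates just below.

Choosing $w=\Theta(\log s)^{2d-2}$, provided this is less than $n$, we find that $O(n/\log^{2d-2}s)$ facts of size $s$ give a constant gain. By (3), $o(n/\log^{2d-2}s)$ such facts give vanishing gain when $d\ge3$ and $s\ge n$. This determines the threshold up to a constant factor.

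**Worst-case formulas.** The cycle of $k$ implications
$$(X_1=1)\to(X_2=1),\quad\dots,\quad(X_k=1)\to(X_1=1)$$
forces $k$ people to agree and leaves $X_1$ uniform. By Hoeffding's inequality, the sign of $Y$ then equals $X_1$ except with probability $e^{-k^2/(2n)}$. So the threshold $\sqrt n$ from Theorem 10 is tight. Implications assumed in the worst case are thus nearly quadratically more powerful than implications answered by the table.

**Differential privacy.** Randomized response reports each value correctly with probability $e^\varepsilon/(1+e^\varepsilon)$. The $k$ facts $X_1X_j$ have total weight $O(k)$ and turn $k$ reports into independent noisy copies of $X_1$. A majority vote gains $\Omega(\min\{1,\varepsilon\sqrt k\})$, which matches Corollary 12. For Theorem 10, let $\varphi$ fix $k$ records to a value whose prior probability tends to zero. For an output that reports this value for all $k$ people, the likelihood ratio tends to $e^{k\varepsilon}$.

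## 5 Related Work

The idea of bounding an attacker by the number of formulas she knows is due to Martin et al. [22]. Chen, LeFevre and Ramakrishnan [8] refined it by counting several types of knowledge separately. Both papers compute the attacker's final confidence for bucketized tables. Query-view security [23, 10] compares beliefs before and after publication, asking for exact or asymptotic independence between given queries.

Dwork and Naor [14] and Kifer and Machanavajjhala [20] showed that unrestricted knowledge defeats every useful release. The attacker of [14] holds the secret masked by a pad extracted from the useful information in the table. Our results show that, for the releases considered here, any such attack needs knowledge of large weight. Differential privacy avoids the impossibility by comparing the release with one computed without the target's record [13, 18]. Our baseline is no release at all.

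Noiseless privacy [5], coupled-worlds privacy [4] and Pufferfish [21] are frameworks in which the attacker's knowledge can be restricted. The analyses of exact statistics that we know of let her know a distribution and a subset of the records, sometimes with local dependence [5, 4, 11, 16, 6]. Definition 1 is a condition of this type. Theorem 6 upgrades it to logical knowledge.

The closest work on correlation is that of Ghosh and Kleinberg [15]. They bound inference from differentially private outputs when the prior is positively affiliated or satisfies a Dobrushin-type condition. Conditioning on implications can violate both assumptions. Song, Wang and Chaudhuri [27] and Bai et al. [3] calibrate noise to a measure of influence that must be computed for the given class of priors. Theorem 10 needs only the number of clauses. Wu, Xia and He [30] pursue Dalenius's goal by assuming that the attacker's distribution has high entropy. The parity example shows that entropy alone cannot protect exact counts.

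Several ingredients of our proof are known. Interpolating a covariance along the noise operator is standard; see, for example, [19]. Biased scores and the singularity $1/\sqrt t$ appear in the work of Ivanisvili, van Handel and Volberg [17]. The formula for $\mathbb ER^2$ is the Skorokhod isometry for Bernoulli variables [26]. For decision trees, Lemma 8 is a form of the O'Donnell–Servedio inequality [24]. It is also known that a short output of a constant-depth circuit cannot determine parity [12, 7]. What we add is the notion of weight, the corner count that bounds the cross terms, and their combination with an arbitrary mechanism through the square roots of its output probabilities.

## 6 Conclusions

Privacy against attackers who know records implies semantic security against attackers who know logical facts. The cost depends on how often pairs of people change the knowledge in the same way, and not on how many people a fact mentions. This gives a unit of background knowledge that applies to every language and every mechanism.

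Our results have limits. The prior must be independent, possibly given population parameters, before the knowledge is acquired. Except in part 2 of Theorem 10, the questions or formula may not depend on the release. Buckets chosen by inspecting sensitive values [29] need their own bound on $\eta_t$, as do marginals of sparse grids. For exact histograms and general $L$, a factor $\log^2 n$ remains between the weight that we can tolerate and the weight that suffices for an attack.

## Appendix: Remaining Proofs

### Proof of Theorem 4

*Part 1.* Only the $w$ people involved can change the value of the function.

*Part 2.* A basic implication is a disjunction of tests of the form $x_i\in C_i$, one for each person it mentions. Evaluate each implication by running its tests in order and stopping at the first positive one. Let $L$ list the results of all the tests. Then $L$ determines the $k$ answers, and at most $k$ results are positive.

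If $L(X^{(i)})\ne L(X)$, the first difference occurs at a test of person $i$. So $L(X^{(i)})=L(X^{(j)})\ne L(X)$ forces $i=j$, and $W(L)=h(L)$.

Condition on the history of $X$ before a test $x_i\in C$. This history confines each record $x_j$ to a set $A_j$. The test is therefore positive with probability $p=\mu_i(C\mid A_i)$. For the first difference to occur here, $X_i'$ must lie in $A_i$ and give the opposite result. This has probability $\mu_i(A_i)\cdot2p(1-p)\le2p$. Summing over histories, $h(L)$ is at most twice the expected number of positive results, so $h(L)\le2k$.

*Part 3.* Generate $(X,X')$ as $(Z^\omega,Z^{\mathbf 1-\omega})$ with $\omega$ uniform. Given $Z$ and $Z'$, each atom is a constant or a literal in $\omega$. So $G(\omega)=f(Z^\omega)$, viewed as $\pm1$-valued, is a Boolean circuit of depth at most $d$ and size at most $s$.

Let $u(\omega)$ count the coordinates whose flip changes $G$. Then $h(f)=\mathbb Eu$ and $W(f)=\mathbb Eu^2$. Writing $\omega^{\oplus i}$ for $\omega$ with coordinate $i$ flipped, we have $uG=\frac12\sum_i(G(\omega)-G(\omega^{\oplus i}))$. This function has Fourier coefficients $|J|\,\hat G(J)$, so
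$$\mathbb E_\omega u^2=\sum_J|J|^2\hat G(J)^2 .$$
Tal [28] proved that every such circuit satisfies $\sum_{|J|\ge l}\hat G(J)^2\le2\cdot2^{-l/\tau}$ for all $l$, where $\tau=O(\log s)^{d-1}$. Hence
$$W(f)\le\sum_{l\ge1}(2l-1)\cdot2\cdot2^{-l/\tau}=O(\tau^2),\qquad h(f)\le\sqrt{W(f)}=O(\tau).\qquad∎$$

### Proof of Theorem 11

*Part 1.* Let $P=M_U(x)$ and $Q=M_U(x')$. Their ratio lies between $e^{-\varepsilon}$ and $e^\varepsilon$, so $|\sqrt P-\sqrt Q|\le\tanh(\varepsilon/4)(\sqrt P+\sqrt Q)$ pointwise. Thus $\eta_t\le2\tanh(\varepsilon/4)\le\varepsilon/2$. Integrating gives the claim.

For parts 2 and 3, let $x_i=a$ and $x_i'=b\neq a$. We can redraw the value of an uncertain person as follows. With probability $2\gamma$, flip a fair coin between $a$ and $b$. Otherwise, draw from the remaining part of the prior.

In each part we select a set of uncertain people other than $i$. Let $V$ be those of them who lie in $U$ and use the coin. Each is in $V$ independently with probability $\theta=2\gamma t$. By convexity, we may condition on $U$, on $V$, and on all redrawn values outside $V$.

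*Part 2.* Select $n-1$ uncertain people from the bucket of $i$, and let $v=|V|$. The two outputs are obtained by applying the same function to $B$ and to $B+1$, where $B\sim\mathrm{Bin}(v,\frac12)$.

Let $p_j$ and $\pi_j$ be the probabilities of $j$ under $\mathrm{Bin}(v,\frac12)$ and $\mathrm{Bin}(v+1,\frac12)$. Then
$$p_j+p_{j-1}=2\pi_j,\qquad p_j-p_{j-1}=2\pi_j\,\frac{v+1-2j}{v+1}.$$
So the squared Hellinger distance is at most
$$\sum_j\frac{(p_j-p_{j-1})^2}{p_j+p_{j-1}}=\frac{2}{(v+1)^2}\sum_j\pi_j(v+1-2j)^2=\frac2{v+1}.$$
Since $v\sim\mathrm{Bin}(n-1,\theta)$, we have $\mathbb E[1/(v+1)]\le1/(n\theta)$. Hence $\eta_t^2\le1/(\gamma nt)$.

*Part 3.* Choose a set $K$ of $r$ people from each cell, such that $i\in K$ and all other members are uncertain. Select $K\setminus\{i\}$. Let $e_j\in\{0,1\}^m$ indicate the histograms that count person $j$. For $R\subseteq K$, put $T_R=\sum_{j\in R}\xi_je_j$, where the $\xi_j$ are independent fair bits. The two outputs are obtained by applying the same function to $T_V$ and to $T_V+e_i$.

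Let $P$ and $Q$ be the laws of these two vectors, and let $\bar P=(P+Q)/2$. With $\mathrm{KL}$ for relative entropy and $I$ for mutual information,
$$H^2(P,Q)\le2H^2(P,\bar P)+2H^2(Q,\bar P)\le2\,\mathrm{KL}(P\|\bar P)+2\,\mathrm{KL}(Q\|\bar P)=4\,I(\xi_i;T_{V\cup\{i\}}).$$
Since the bits are independent and $T_R$ takes at most $(N_0+1)^m$ values, every $R$ satisfies
$$\sum_{j\in R}I(\xi_j;T_R)\le m\ln(N_0+1).$$

Now let $R$ contain each member of $K$ independently with probability $\theta$, and take expectations. Permuting the values of each attribute, and the people within each cell, acts transitively on $K$ and only permutes the $m$ histograms. So all $N_0$ people contribute equally to the expected sum, and
$$N_0\,\theta\ \mathbb E_V\,I(\xi_i;T_{V\cup\{i\}})\le m\ln(N_0+1).$$
Hence $\eta_t^2\le2m\ln(N_0+1)/(\gamma N_0t)$.

Finally, integrating $\eta_t\le(\nu t)^{-1/2}$ gives the bound on $\alpha$. For $\beta$, use $\eta_t\le\sqrt2$ when $t<1/(2\nu)$ and $\eta_t\le(\nu t)^{-1/2}$ otherwise. ∎
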